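\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\FF{\mathbb{F}}
\def\EE{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\capa}{cap}

\title{On Random Network Coding in Sparse Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tauste Campo and Grant conjectured that in large random networks with a given degree distribution, random linear coding over $\FF_q$ succeeds with probability close to $\prod_{i\ge1}(1-q^{-i})$. We prove this for one sink in layered random networks of bounded depth and degree, with uniform non-zero coefficients and $q\ge3$. We assume that each message is sent on at least three links, that each sink edge combines at least three links, and that the only nearly minimum cuts lie next to the source or the sink. No rate is given up. For a fixed number $d$ of sinks with independent last layers, the limit is the $d$-th power of the product. With two layers, we obtain the limiting corank distribution of square sparse matrices with prescribed bounded degrees, all at least three, under an explicit criterion that is also necessary apart from its boundary case.
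\end{abstract}

\section{Introduction}
Linear coding at intermediate nodes achieves the min-cut bound for multicast \cite{AhlCai00,KoeMed03}, and the nodes may choose their coefficients at random. Ho et al.\ \cite{Ho06} showed that for $q>d$ all $d$ sinks then decode with probability at least
\begin{equation}\label{eq:ho}
(1-d/q)^\nu,
\end{equation}
where $\nu$ is the largest number of randomly coded links in a flow to a sink. This bound and its refinements \cite{Bal09,GuaFu13} call for a field that grows with the network if the full rate is to be reached.

Tauste Campo and Grant \cite{TauGra07} suggested that typical networks behave far better.\footnote{They also state the bound $(1-1/q)^\eta$ for solvable networks with $\eta$ randomly coded edges. We do not use it, and it fails in general. Three random combinations of two binary messages are pairwise linearly independent with probability $6/64<1/8$.} They conjectured that, under conditions left open, the success probability of a large random network with a given degree distribution approaches that of a uniformly random square matrix,
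\begin{equation}\label{eq:conj}
\prod_{i=1}^\infty(1-q^{-i}).
\end{equation}
For $q=3$ this is about $0.56$, whatever the size of the network.

Their evidence was Cooper's theorem on matrices with independent entries \cite{Coo00}. That theorem and later universality results \cite{Woo19} need an unbounded number of non-zero entries per row. Prescribed zero patterns with uniform entries are studied in \cite{KanLee24,JanKap26}. For bounded degrees, the limiting corank distribution is known for adjacency matrices of random regular graphs \cite{Mes20,NguWoo18}. For general degree distributions, Coja-Oghlan et al.\ determined the rank up to a sublinear error \cite{CojErg}. They also gave a condition for full row rank \cite{CojGao}, which requires the rows to be fewer than the columns by a constant factor. The value \eqref{eq:conj} belongs to the square case, which that condition excludes.

This paper proves the conjecture in the following ensemble, defined fully in Section~\ref{sec:model}. The network has $L$ layers of nodes with prescribed in-degrees and out-degrees at most $\Delta$, and consecutive layers are joined at random. Each of the $r$ messages is sent on at least three links. Each sink has its own last layer and $r+t$ incoming edges, each combining at least three links. The coefficients are independent and uniform on $\FF_q^*$, as in \cite[Section V]{TauGra07}. Let $M_\beta$ be the transfer matrix to sink $\beta$.

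\begin{theorem}\label{thm:main}
Fix $q\ge3$, $L\ge2$, $\Delta$, $d\ge1$ and $t\ge0$, and let $r\to\infty$. Suppose that the network has no bottleneck (Definition~\ref{def:cut}). Then the deficiencies $r-\rank M_\beta$ are asymptotically independent, and
\begin{equation}\label{eq:law}
\Pr(r-\rank M_\beta=k)\to q^{-k(k+t)}\,
\frac{\prod_{i>k}(1-q^{-i})}{\prod_{i=1}^{k+t}(1-q^{-i})}.
\end{equation}
In particular, the probability that all sinks decode tends to $\prod_{i>t}(1-q^{-i})^d$.
\end{theorem}

The case $d=1$, $t=0$ is \eqref{eq:conj}. The rate $r$ equals the capacity of the cut at the source. The absence of a bottleneck means that every cut far from both the source and the sink exceeds $r$ by a constant factor. Some such condition is needed, since a cut of capacity below $r$ makes decoding impossible.

For two layers the hypothesis can be read off from the degrees.

\begin{theorem}\label{thm:two}
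Fix $q\ge3$, $\Delta$, $d$ and $t$, and let $L=2$. Suppose that the out-degree distribution of the first layer and the in-degree distribution of the second converge, with generating functions $\Lambda$ and $P$. Put
\[
\Phi(\alpha)=\Lambda\!\left(1-\frac{P'(\alpha)}{P'(1)}\right)-1+P(\alpha)+(1-\alpha)P'(\alpha).
\]
If $\Phi<0$ on $(0,1)$, the conclusions of Theorem~\ref{thm:main} hold. If $\Phi>0$ somewhere on $(0,1)$, the success probability tends to zero.
\end{theorem}

Here $M_\beta$ is a sparse matrix drawn from the configuration model. The function $\Phi$ is that of \cite{CojErg}, and the second assertion follows from that paper. The first assertion is new.

The usual route to \eqref{eq:law} is to compute the moments of the size of the kernel. For irregular degrees these moments can be exponentially large, because of exponentially rare networks (Section~\ref{sec:two} gives an example). The authors of \cite{CojGao} deal with this by showing that \emph{most} kernel vectors have nearly uniform entries and then counting only such vectors. We follow that outline, but in the square case the kernel has bounded dimension, and we must control \emph{every} vector in it.

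Our approach is to disconnect a small fraction of the links. The cut condition and an inequality of Samorodnitsky \cite{Sam20} bound the number of unbalanced solutions of the disconnected network. That number is too small for any of them to survive when the links are reconnected at random.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:perturb} studies the perturbed network, and Section~\ref{sec:limit} proves Theorem~\ref{thm:main}. Section~\ref{sec:example} verifies the cut condition for regular networks, and Section~\ref{sec:two} proves Theorem~\ref{thm:two}.

\section{Network Coding Model}\label{sec:model}
Each node has between $1$ and $\Delta$ inputs and between $1$ and $\Delta$ outputs. These degrees are prescribed arbitrarily, subject to three rules.
\begin{itemize}
\item Layer $1$ has $r$ nodes. Each has one input, which is a message, and at least three outputs.
\item Layer $L$ has $r+t$ nodes. Each has at least three inputs and one output, which is a sink edge.
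\item For $\ell<L$, the number $m_\ell$ of outputs of layer $\ell$ equals the number of inputs of layer $\ell+1$.
\end{itemize}
The outputs of layer $\ell$ are joined to the inputs of layer $\ell+1$ by a uniformly random matching, independently for each $\ell$. This gives the \emph{links of stage} $\ell$. Every $m_\ell$ is of order $r$, and $E=\sum_\ell m_\ell$ is the number of links. Node $v$ multiplies its row vector of inputs by a matrix $T_v$. All entries of these matrices are independent and uniform on $\FF_q^*$.

With $d$ sinks, every output of layer $L-1$ is duplicated $d$ times. Each sink has its own copy of layer $L$, with an independent matching and independent coefficients. We consider a single sink until the end of Section~\ref{sec:limit}.

Constants may depend on the fixed parameters. The abbreviation w.h.p.\ means with probability tending to one as $r\to\infty$.

\begin{definition}\label{def:cut}
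Let $U$ be a set of links. Let $I_v$ consist of the inputs of $v$ that are messages or links in $U$. Let $O_v$ consist of its outputs that are sink edges or links outside $U$. The \emph{capacity} of $U$ is
\[
\capa(U)=\sum_v\rank T_v[I_v,O_v].
\]
The network has \emph{no bottleneck} if for every $\epsilon>0$ there is $\gamma>0$ such that, w.h.p., $\capa(U)\ge(1+\gamma)r$ for all $U$ with $\epsilon r\le|U|\le E-\epsilon r$.
\end{definition}

Measuring cuts by rank is familiar from \cite{ADT11}. If every node has a single input or a single output, the capacity depends only on the graph. The empty set has capacity $r$, and the set of all links has capacity $r+t$.

We write the network as a linear system. A link $e$ has two \emph{ports}, with value $y_e$ at its tail and $z_e$ at its head. We impose
\begin{equation}\label{eq:link}
z_e=x_ey_e,
\end{equation}
where the \emph{multipliers} $x_e$ are independent and uniform on $\FF_q^*$. They can be absorbed into the $T_v$, so they change neither the distribution of the code nor any capacity.

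The \emph{local code} $C_v$ is the space of port values at $v$ that are consistent with $T_v$. In layer $1$ the message is arbitrary, and in layer $L$ the sink edge is required to carry zero. A \emph{solution} is an element of $\bigoplus_vC_v$ satisfying \eqref{eq:link}. The solution space $K$ is identified with the left kernel of the transfer matrix.

Since the coefficients are non-zero, no $C_v$ has a word of weight one. Let $C_v[U]$ be the subspace of words vanishing on links outside $U$. Then $\dim C_v[U]=|I_v|-\rank T_v[I_v,O_v]$, and so
\begin{equation}\label{eq:value}
\sum_v\dim C_v[U]-|U|=r-\capa(U).
\end{equation}
In particular, the transfer matrix has rank at most $\capa(U)$.

We use two standard facts about graphs of bounded degree. A node lies in at most $C^s$ connected sets of $s$ nodes. In our ensemble, the expected number of cycles of any fixed length is $O(1)$. Cycles are undirected, and a double link counts as one.

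\section{The Perturbed Network}\label{sec:perturb}
To \emph{free} a link is to delete its equation \eqref{eq:link}. To \emph{pin} it is to replace that equation by $y_e=z_e=0$. The other links are \emph{closed}.

The \emph{dual system} replaces each $C_v$, and each link constraint, by its orthogonal complement. It has the form of a network with all directions reversed, in which freed and pinned links exchange roles. If $K$ and $K'$ are the solution spaces of a system and its dual, then
\begin{equation}\label{eq:index}
\dim K-\dim K'=\#\text{freed}-\#\text{pinned}-t.
\end{equation}

Fix a stage $c$ and a small $\delta>0$. Free each link of stage $c$ independently with probability $\delta r/m_c$. Then pin each closed link of stage $L-1$ independently with probability $\delta r/m_{L-1}$. Call the resulting solution space $K_\delta$. The aim of this section is the estimate
\begin{equation}\label{eq:robust}
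\EE\dim K_\delta\le C\delta^2r+o(r)\qquad\text{for every stage $c$ and all small $\delta$.}
\end{equation}
This is the only use we make of the cut condition.

We begin with solutions of small support. Put $B=L\Delta^L$, which bounds the number of descendants of a node, itself included. Call a node \emph{marked} if it meets a freed link or if its local code has been replaced by the whole space.

\begin{lemma}\label{lem:small}
There is $\epsilon_0>0$ such that w.h.p.\ the following holds for all choices of freed links, pinned links and marked nodes, and all non-zero multipliers in any extension field. Take a solution that is non-zero at no more than $\epsilon_0r$ nodes. Join these nodes by the closed links carrying non-zero values, and let $Y$ be a component. Then $Y$ contains at least $|Y|/(6B)$ marked nodes, and its unmarked nodes have degree at least two in $Y$. The same holds for the dual system, with pinned links in place of freed links.
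\end{lemma}
\begin{IEEEproof}
Put $\theta=1/(4B)$. The expected number of sets of $s\le\epsilon_0r$ nodes spanning more than $(1+\theta)s$ links is at most
\[
(Cr/s)^s\,2^{\Delta s}(Cs/r)^{(1+\theta)s}\le\bigl(C'(s/r)^\theta\bigr)^s.
\]
For small $\epsilon_0$ the sum over $s$ tends to zero. Assume that no such set exists.

Let $Y$ have $s$ nodes, of which $k$ are marked and $f$ are unmarked nodes of layer $1$. Unmarked nodes have degree at least two, and those of layer $1$ have degree at least three. Hence $Y$ has at least $s-k+f/2$ links. An unmarked node beyond layer $1$ has a non-zero input, so $s\le B(f+k)$. It follows that
\[
f/2-k\le\theta s\le(f+k)/4.
\]
Thus $f\le5k$ and $s\le6Bk$. Reversing all directions gives the dual statement.
\end{IEEEproof}

Let $K_\delta^*$ be defined like $K_\delta$, with the multipliers replaced by independent indeterminates. The next lemma says that this makes little difference. Random pinning is borrowed from \cite{CojErg}.

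\begin{lemma}\label{lem:generic}
$\EE\dim K_\delta\le\EE\dim K_\delta^*+o(r)$.
\end{lemma}
\begin{IEEEproof}
Fix $g$ and pin all links on cycles of length at most $g$. This changes both expectations by $O_g(1)$. Condition on everything except the multipliers.

Give each closed link an independent exponential clock of rate one. Let $S_s$ be the set of links whose clocks have rung by time $s$. Let $D(s)$ be the expected difference between the two dimensions when $S_s$ is pinned as well. Pinning a closed link lowers a dimension by zero or one, so
\begin{equation}\label{eq:lip}
D(s)\ge D(0)-Es.
\end{equation}

For a given pinned set $S$, replace $x_e$ by $\xi_ex_e$ one link at a time, the $\xi_e$ being indeterminates. At the step for $e\notin S$, let $Z$ be the space of pairs $(y_e,z_e)$ taken by solutions of all the other equations. The step lowers the dimension by one if $Z$ is the line of slope $x_e$, and otherwise leaves it unchanged. In particular $D\ge0$.

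Fix $e$ and a non-trivial character $\chi$ of $\FF_q^*$, which exists as $q\ge3$. Put $f_S=\chi(\lambda)$ if $Z$ is a line of slope $\lambda\in\FF_q^*$, and $f_S=0$ otherwise. Here $S$ ranges over sets not containing $e$. Since $Z$ does not depend on $x_e$, the expected drop at this step is $\EE|f_S|^2/(q-1)$.

Let $T$ be a set of fewer than $g$ closed links other than $e$. It does not connect the two ends of $e$. Multiply all port values in the $T$-component of the tail of $e$ by a scalar $\kappa\in\FF_q^*$. This preserves the local codes and corresponds to a measure-preserving change of the multipliers outside $T$. It divides the slope by $\kappa$. Hence $\EE[f_S\mid x_T]=0$.

The orthogonal decomposition of $f_S$ \cite[Chapter 8]{ODo14} therefore has no terms depending on fewer than $g$ multipliers. Writing $\EE_i$ for the average over $x_i$, we get
\[
g\,\EE|f_S|^2\le\sum_{i\notin S\cup\{e\}}\EE|f_S-\EE_if_S|^2
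\le\sum_{i\notin S\cup\{e\}}\Pr(f_S\ne f_{S\cup\{i\}}).
\]
For the second inequality, note that $f_{S\cup\{i\}}$ does not depend on $x_i$. Also, $Z$ shrinks as $S$ grows, so the two values can differ only if one is zero.

The last sum is the expected jump rate of $s\mapsto f_{S_s\setminus\{e\}}$. This process jumps at most twice, because $\dim Z$ drops at most twice. Integrating over time and summing over $e$ gives
\[
\int_0^\infty D(s)\,ds\le\frac{2E}{g(q-1)}\le\frac Eg.
\]
By \eqref{eq:lip} the integral is at least $D(0)^2/(2E)$. Hence $D(0)\le E\sqrt{2/g}$, and $g$ is arbitrary.
\end{IEEEproof}

\begin{lemma}\label{lem:robust}
A network with no bottleneck satisfies \eqref{eq:robust}.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{lem:generic} it suffices to bound $\dim K_\delta^*$. Let $U$ be the set of closed links on which $K_\delta^*$ is not identically zero. Define $U'$ in the same way for the dual system.

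The equation of a link $e\in U$ cannot follow from the other constraints. If it did, replacing its indeterminate $\xi_e$ by $\xi_e+1$ would lower the dimension, although this substitution is a field automorphism. A dual solution that is non-zero on $e$ is such a dependence, so $U\cap U'=\emptyset$.

The same argument applies after pinning all closed links outside $U$, which leaves $K_\delta^*$ unchanged. Hence the equations of $U$ are independent on the words supported by $U$ and the freed links. By \eqref{eq:value},
\[
0\le\dim K_\delta^*\le r-\capa(U)+2\,\#\text{freed}.
\]
Take $\epsilon=\epsilon_0/4$ in Definition~\ref{def:cut}. For small $\delta$ we conclude that w.h.p.\ $|U|<\epsilon r$ or $|U'|<\epsilon r$.

Suppose that $|U|<\epsilon r$. The field is infinite, so some solution is non-zero wherever $K_\delta^*$ is. Apply Lemma~\ref{lem:small} to it. Each component $Y$ meets at least $|Y|/(12B)$ freed links. If it meets only one, then $|Y|\le12B$ and $Y$ spans a cycle, since each of its nodes has at least two non-zero ports. The expected number of nodes lying in connected sets of these two kinds is at most
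\[
O(1)+r\sum_{s\ge1}C^s(C\delta)^{\max\{2,\,s/(12B)\}}=O(1+\delta^2r).
\]
The dimension of $K_\delta^*$ is at most $2\Delta$ times this number of nodes.

If $|U'|<\epsilon r$, the same reasoning bounds the dimension of the dual space. We then use \eqref{eq:index} and
$\EE|\#\text{freed}-\#\text{pinned}|=O(\delta^2r+\sqrt r)$.
\end{IEEEproof}

\section{The Limiting Success Probability}\label{sec:limit}
Throughout this section we assume \eqref{eq:robust}. If a fraction $z$ of the terms of a sequence over $\FF_q$ are zero, define its \emph{bias} to be
\[
a=\frac{qz-1}{q-1}.
\]
The zero sequence has bias $1$, and a uniformly random sequence has expected bias $0$.

Inequality \eqref{eq:sam} below is the linear case of Samorodnitsky's inequality \cite{Sam20}, in its $q$-ary form (see also \cite{AbaHaz25}). We include a short proof.

\begin{lemma}\label{lem:weight}
Let $y_1,\dots,y_m$ be linear forms on a finite $\FF_q$-space. Select each form independently with probability $p$, and let $\varphi$ be the expected dimension of the common kernel of the selected forms. For small $p$ and any $\alpha\ge0$, the number of vectors $w$ for which $(y_i(w))_i$ has bias at least $\alpha$ in absolute value is at most
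\[
2\,q^{\varphi+pm(1-\alpha)+O(p^2m)}.
\]
\end{lemma}
\begin{IEEEproof}
Let $|w|$ count the non-zero $y_i(w)$, and put $\theta=(q^{1-p}-1)/(q-1)$. We claim that
\begin{equation}\label{eq:sam}
\sum_w\theta^{|w|}\le q^\varphi.
\end{equation}
Give each coordinate its own weight in $[0,1]$, and vary just one of them. Let $A_0$ and $A_1$ be the sums when that weight is $0$ and $1$. The product of the other weights is a non-negative combination of indicators of subspaces, so $A_0\le A_1\le qA_0$. For $1\le\rho\le q$ we have $1-\theta+\theta\rho\le\rho^{1-p}$, by concavity and equality at both ends. Thus
\[
(1-\theta)A_0+\theta A_1\le A_0^pA_1^{1-p}.
\]
Applying this to each coordinate in turn proves \eqref{eq:sam}.

Now put
\[
F(s)=\sum_w(1+(q-1)s)^{m-|w|}(1-s)^{|w|}
=\sum_w\prod_i\Bigl(1+s\sum_{\psi\ne1}\psi(y_i(w))\Bigr),
\]
where $\psi$ runs over additive characters. By orthogonality $F$ has non-negative coefficients, so $F(-s)\le F(s)$ for $s\ge0$. For $s=(q^p-1)/(q-1)$, inequality \eqref{eq:sam} gives $F(s)\le q^{pm+\varphi}$. For small $p$ all terms of $F(\pm s)$ are positive, and a vector of bias $a$ contributes $q^{\pm pma+O(p^2m)}$. Use $F(s)$ for positive biases and $F(-s)$ for negative ones.
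\end{IEEEproof}

Put $W=\lfloor\log r\rfloor$, and let $\Omega$ be a uniformly random set of $W$ nodes of layer $L$. Let $K_\Omega\supseteq K$ be the solution space when the local equations at $\Omega$ are dropped. For a message vector $w$, let $z_c(w)$ be the fraction of zeros on stage $c$, and let $a(w)$ be the bias on stage $L-1$. The next lemma is the main step.

\begin{lemma}\label{lem:balanced}
For every $\epsilon>0$, w.h.p.\ every non-zero $w\in K_\Omega$ has $|a(w)|\le\epsilon$.
\end{lemma}
\begin{IEEEproof}
Let
\[
H(z)=-z\log_qz-(1-z)\log_q\frac{1-z}{q-1}.
\]
Fix a stage $c$, a number $\alpha\in[0,1]$ and $\zeta>0$. We first show that w.h.p.\ no $w\in K_\Omega$ satisfies
\begin{equation}\label{eq:bad}
|a(w)|\ge\alpha\quad\text{and}\quad H(z_c(w))\ge1-\alpha+\zeta.
\end{equation}

Independently of the network, select each output of layer $c$ with probability $\delta r/m_c$. Let $D$ be the set of links at the selected outputs. W.h.p.\ $|D|=(1+o(1))\delta r$. Reveal everything except how the tails of $D$ are matched to its heads and the multipliers on $D$. This determines the space $X$ obtained from $K_\Omega$ by freeing $D$.

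Apply Lemma~\ref{lem:weight} to $X$, with $p=\delta r/m_{L-1}$ and the values on the closed links of stage $L-1$ as forms. By \eqref{eq:robust}, $\EE\varphi\le C\delta^2r+o(r)$, since dropping the equations at $\Omega$ adds at most $W$. So $\varphi\le\zeta\delta r/2$ except with probability $O(\delta/\zeta)+o(1)$. In that case $X$ contains at most
\begin{equation}\label{eq:count}
q^{\delta r(1-\alpha+\zeta/2+O(\delta)+o(1))}
\end{equation}
vectors whose bias on those links is at least $\alpha-O(\delta)$ in absolute value.

Now reconnect $D$. Suppose that a vector of $X$ vanishes at a fraction $z$ of the tails of $D$. To survive, it needs its zero tails to be matched to its zero heads, and it needs the right multiplier on every other link of $D$. This has probability at most
\begin{equation}\label{eq:survive}
\binom{|D|}{z|D|}^{-1}(q-1)^{-(1-z)|D|}\le(|D|+1)\,q^{-|D|H(z)}.
\end{equation}

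If \eqref{eq:bad} has a witness $w$, choose one as a function of the network and $\Omega$ alone. The selected outputs are independent of this choice. So w.h.p.\ $w$ is among the vectors counted in \eqref{eq:count}, and it has $z=z_c(w)+o(1)$. By \eqref{eq:count} and \eqref{eq:survive}, a witness exists with probability at most
\[
O(\delta/\zeta)+o(1)+q^{-\delta r(\zeta/2-O(\delta)-o(1))}.
\]
Letting $r\to\infty$ and then $\delta\to0$ proves the claim. Taking $\alpha$ in a grid of spacing $\zeta$, we find that w.h.p.
\begin{equation}\label{eq:entropy}
H(z_c(w))\le1-|a(w)|+2\zeta\qquad\text{for all $w\in K_\Omega$ and all $c$.}
\end{equation}

Consider the function
\[
H(z)-1+\frac{|qz-1|}{q-1}.
\]
It vanishes at $z=1/q$ and $z=1$, and it is strictly concave on each side of $1/q$. At $z=0$ it equals $1/(q-1)-\log_q(q/(q-1))$, which is positive because $\ln q>1$. It is therefore positive except at $1/q$ and $1$.

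For small $\zeta$, inequality \eqref{eq:entropy} with $c=L-1$ thus forces $|a(w)|\le\epsilon$ or $a(w)$ close to $1$. In the second case, \eqref{eq:entropy} with $c=1$ makes $H(z_1(w))$ close to zero. Since $H$ vanishes only at $1$, few messages are non-zero. For small enough $\zeta$, the solution is then non-zero at no more than $\epsilon_0r$ nodes.

If such a $w$ is non-zero, Lemma~\ref{lem:small} gives a connected set $Y$ containing at least $|Y|/(6B)$ nodes of $\Omega$. If it contains just one, then $|Y|\le6B$ and $Y$ spans a cycle. The expected number of such sets is $O(W/r+W^2/r)=o(1)$.
\end{IEEEproof}

It remains to count balanced solutions. The following lemma describes how the last layer acts on $h$ message vectors at once.

\begin{lemma}\label{lem:last}
Fix $h\ge1$. Consider $n$ nodes, each with between $3$ and $\Delta$ inputs. Assign given vectors $Y_i\in\FF_q^h$ to the inputs in uniformly random order, and multiply them by independent uniform non-zero scalars. Let $\pi$ be the probability that the sum at every node is zero. Let $A$ be the largest absolute bias of $(\lambda\cdot Y_i)_i$ over $\lambda\in\FF_q^h\setminus\{0\}$. There are constants $C,\epsilon_1>0$ such that
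\[
q^{hn}\pi\le Ce^{CnA^3}\qquad\text{if }A\le\epsilon_1.
\]
Moreover, $q^{hn}\pi\to1$ as $n\to\infty$, uniformly for $A\le n^{-2/5}$.
\end{lemma}
\begin{IEEEproof}
Let $\mu$ be the law of a random $Y_i$ times a uniform non-zero scalar. Its Fourier coefficient at $\lambda\ne0$ is the bias of $(\lambda\cdot Y_i)_i$. Hence its convolution powers satisfy
\begin{equation}\label{eq:conv}
\mu^{*j}(y)=q^{-h}(1+O(A^j))\qquad(1\le j\le\Delta).
\end{equation}

Give the inputs independent values with law $\mu$. Let $N$ count the values on each of the $\kappa$ lines through the origin, with zero excluded. Let $N_0=\EE N$ be the corresponding counts for the $Y_i$. Conditioning on $N=N_0$ recovers the experiment in the lemma. If $Z$ is the event that all sums vanish, then
\[
\pi=\Pr(Z)\,\frac{\Pr(N=N_0\mid Z)}{\Pr(N=N_0)}.
\]
By \eqref{eq:conv}, $\Pr(Z)=q^{-hn}e^{O(nA^3)}$.

Both with and without conditioning on $Z$, the vector $N$ is a sum of $n$ independent bounded vectors in $\mathbb Z^\kappa$, one for each node. As $q\ge3$, a zero sum can be formed from two non-zero vectors on a given line, and also from three. For small $A$, each summand therefore takes, with probabilities bounded below, two values that differ by any prescribed unit vector. The characteristic function of $N$ is consequently at most $e^{-cn\|\theta\|^2}$ in absolute value on its period cell. Fourier inversion gives the local limit theorem: each point probability equals the Gaussian density with the same mean and covariance, up to a uniform error $o(n^{-\kappa/2})$.

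The denominator is thus of order $n^{-\kappa/2}$, and the numerator is $O(n^{-\kappa/2})$. This proves the first assertion.

By \eqref{eq:conv}, conditioning on $Z$ changes the law of one input by $O(A^2)$, and the joint law of two inputs of a node by $O(A)$. It therefore changes the mean of $N$ by $O(nA^2)$ and its covariance by $O(nA)$. For $A\le n^{-2/5}$ these changes are $o(\sqrt n)$ and $o(n)$, and $nA^3\to0$. The second assertion follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:robust} supplies \eqref{eq:robust}. By Lemma~\ref{lem:balanced}, we can choose $\epsilon_r\to0$ so slowly that the event
\[
\mathsf G=\{|a(w)|\le\epsilon_r\text{ for all non-zero }w\in K_\Omega\}
\]
holds w.h.p. Let $\mathcal U$ denote the first $L-1$ layers, with their links and coefficients. Let $J_h$ be the number of linearly independent $h$-tuples in $K$. We show that for each $h$,
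\begin{equation}\label{eq:moments}
\EE[J_h1_{\mathsf G}\mid\mathcal U]\to q^{-th}\qquad\text{in probability.}
\end{equation}

An output of layer $L-1$ can vanish for all messages only if its ancestors span a cycle. We may therefore assume that at most $\log r$ outputs do so. For a uniformly random message vector $w$, every other output is uniform, and each message affects a bounded number of outputs. The bounded differences inequality gives
\begin{equation}\label{eq:tail}
\Pr(|a(w)|>s\mid\mathcal U)\le2e^{-crs^2}\qquad(s\ge r^{-2/5}/2).
\end{equation}

\emph{Upper bound.} Choose $h$ independent uniform message vectors. Let $A$ and $\pi$ be as in Lemma~\ref{lem:last}, for their values on stage $L-1$ and with $n=r+t$. On $\mathsf G$, every tuple counted by $J_h$ has $A\le\epsilon_r$. Hence
\[
\EE[J_h1_{\mathsf G}\mid\mathcal U]\le q^{-th}\,\EE[q^{hn}\pi\,1_{A\le\epsilon_r}\mid\mathcal U].
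\]
The range $A\le n^{-2/5}$ contributes at most $1+o(1)$ to the last expectation. On the rest, $q^{hn}\pi\le Ce^{C\epsilon_rnA^2}$. Since \eqref{eq:tail} applies to each non-trivial combination of the $h$ vectors, this part contributes $o(1)$.

\emph{Lower bound.} Reveal $\mathcal U$, the set $\Omega$, and the links and coefficients at all other nodes of layer $L$. This determines $K_\Omega$ and $\mathsf G$. Counting equations gives $|K_\Omega|\ge q^{W-t}$. Call $w\in K_\Omega$ \emph{exceptional} if its bias on the outputs leading to $\Omega$ exceeds $W^{-2/5}$ in absolute value.

The expected number of exceptional $w$ with $|a(w)|\le\epsilon_r$, given $\mathcal U$, is $o(q^W)$. To see this, take a uniform message vector $w$ and fix the outputs leading to $\Omega$. The remaining outputs have bias $a(w)+O(W/r)$. By Lemma~\ref{lem:last}, the remaining equations hold with probability at most
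\[
Cq^{-(r+t-W)}e^{Cr|a(w)|^3}.
\]
By \eqref{eq:tail}, vectors with $r^{-2/5}<|a(w)|\le\epsilon_r$ contribute $o(q^W)$. For $|a(w)|\le r^{-2/5}$ the exponential factor is bounded. The outputs leading to $\Omega$ form a random sample of size at least $3W$, so by Chebyshev's inequality their bias exceeds $W^{-2/5}$ in absolute value with probability $o(1)$.

Thus w.h.p.\ $\mathsf G$ holds and only a fraction $o(1)$ of $K_\Omega$ is exceptional. In that case, all but a fraction $o(1)$ of the $h$-tuples in $K_\Omega$ have no exceptional non-trivial combination. Such tuples are linearly independent, because zero is exceptional. By Lemma~\ref{lem:last} with $n=W$, each lies in $K$ with conditional probability $(1+o(1))q^{-hW}$. The conditional expectation of $J_h$ is therefore at least
\[
(1-o(1))\,|K_\Omega|^hq^{-hW}\ge(1-o(1))\,q^{-th}.
\]
This proves \eqref{eq:moments}.

\emph{Identification of the limit.} Pass to a subsequence along which, almost surely, \eqref{eq:moments} holds for all $h$ and $\Pr(\mathsf G\mid\mathcal U)\to1$. The conditional laws of $\dim K$ are then tight. Since the higher moments on $\mathsf G$ are bounded, every limit law has $\EE J_h=q^{-th}$ for all $h$. The $q$-binomial inversion formula reads
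\[
1_{\dim K=k}=\sum_{h\ge k}(-1)^{h-k}q^{\binom{h-k}2}\binom hk_{\!q}\frac{J_h}{|\mathrm{GL}_h(\FF_q)|}.
\]
The series converges absolutely in expectation, so these moments determine the law. A uniform $r\times(r+t)$ matrix has the same limiting moments, and its limiting law is \eqref{eq:law}.

The conditional law of $\dim K$ given $\mathcal U$ therefore converges in probability to \eqref{eq:law}. Given $\mathcal U$, the $d$ sinks are independent and identically distributed. The theorem follows.
\end{IEEEproof}

\section{Example: Regular Networks}\label{sec:example}
Let $t=0$, and suppose that all nodes within a layer have the same degrees. Suppose also that each intermediate layer has at least $(1+\gamma_0)r$ nodes, for a fixed $\gamma_0>0$. We check that there is no bottleneck.

Send a flow of $r/m_\ell$ along each link of stage $\ell$, and divide the flow through each node equally among its input--output pairs. The net flow from the messages and $U$ to the remaining edges is $r$. The flow through an intermediate node is at most $1/(1+\gamma_0)$, and every non-empty submatrix of $T_v$ has rank at least one. Hence each node contributes to $\capa(U)$ at least its share of the net flow.

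Call a node \emph{mixed} if it has links both inside and outside $U$. A mixed node exceeds its share by a positive constant. Indeed, either it has a non-empty submatrix $T_v[I_v,O_v]$ and its forward flow is bounded away from one, or it carries flow backwards across the cut. Thus
\[
\capa(U)\ge r+c\,\#\{\text{mixed nodes}\}.
\]

Suppose that $\epsilon r\le|U|\le E-\epsilon r$ and that at most $\zeta r$ nodes are mixed. The nodes with all their links in $U$ form a set with $O(\zeta r)$ boundary links. This set occupies a fraction $\alpha+O(\zeta)$ of every layer, for some $\alpha$ bounded away from $0$ and $1$. Let $V$ be the number of nodes and $H_2$ the binary entropy function. The expected number of such sets is at most
\[
2^{(V-E)H_2(\alpha)+O(r\zeta\log(1/\zeta))+o(r)}.
\]
Every node meets at least two links, and $2r$ nodes meet at least three, so $E-V\ge r$. For small $\zeta$ the expectation tends to zero. Theorem~\ref{thm:main} therefore applies.

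\section{Two-Layer Networks}\label{sec:two}
For $L=2$ the transfer matrix is a sparse system of equations, with one variable for each message and one equation for each sink edge.

We use the rank formula \cite[Theorem 1.1]{CojErg}. Let the variable and equation degrees have generating functions $\Lambda$ and $P$, and put $\rho=\Lambda'(1)/P'(1)$. Then the nullity divided by the number of variables converges in probability to the maximum over $\alpha\in[0,1]$ of
\begin{equation}\label{eq:ceghr}
\Lambda\!\left(1-\frac{P'(\alpha)}{P'(1)}\right)-\rho\bigl(1-P(\alpha)-(1-\alpha)P'(\alpha)\bigr).
\end{equation}
The result is stated there for independent degrees and simple graphs. It carries over to bounded prescribed degrees with the same limits. Changing $o(r)$ degrees changes the expected rank by $o(r)$, the rank is exponentially concentrated, and the graph is simple with probability bounded below.

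\begin{IEEEproof}[Proof of Theorem~\ref{thm:two}]
Here $\rho=1$, so \eqref{eq:ceghr} equals $\Phi$. This gives the second assertion. For the first it suffices to verify \eqref{eq:robust}, since Section~\ref{sec:limit} uses the cut condition only through that estimate.

Pinning a link deletes its variable, and freeing a link deletes its equation. An equation with $j\ge2$ freed links also contributes $j-1$ to the dimension, for an expected total of $O(\delta^2r)$. Given its degrees, the remaining system is again drawn from the configuration model.

Its limiting generating functions $\Lambda_\delta$ and $P_\delta=\sum_jp_jx^j$ have coefficients within $O(\delta)$ of those of $\Lambda$ and $P$. For $j\le2$, their coefficients of degree $j$ are $O(\delta^{3-j})$. To first order in $\delta$, equally many variables and equations are deleted, so $\rho=1+O(\delta^2)$. Let $\Phi_\delta$ be the corresponding function \eqref{eq:ceghr}. We show that $\Phi_\delta\le O(\delta^2)$ on $[0,1]$.

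For $\alpha=1-s$ with $s$ small, the first term of \eqref{eq:ceghr} is $O(\delta^2+\delta s^2+s^3)$. The second term is
\[
-\rho\int_\alpha^1(1-u)P_\delta''(u)\,du\le-cs^2.
\]
Hence $\Phi_\delta\le O(\delta^2)$ in a fixed neighbourhood of $1$.

For small $\alpha$, put $y=P_\delta'(\alpha)/P_\delta'(1)$ and $\sigma=\sum_{j\ge2}p_j\alpha^j$. Expanding $\Lambda_\delta$ at $1$ gives
\[
\Phi_\delta(\alpha)\le1-\rho+\rho\bigl(P_\delta(\alpha)-\alpha P_\delta'(\alpha)\bigr)+Cy^2.
\]
Here $P_\delta-\alpha P_\delta'\le p_0-\sigma$ and $y^2\le Cp_1^2+C(\delta+\alpha)\sigma$. Hence $\Phi_\delta\le O(\delta^2)$ in a fixed neighbourhood of $0$.

Outside these neighbourhoods, $\Phi_\delta<0$ for small $\delta$ by continuity. This proves \eqref{eq:robust}.
\end{IEEEproof}

For $\Lambda=P=x^3$ we have
\[
\Phi(\alpha)=-\alpha^3(1-\alpha)^2(\alpha+2).
\]
Whenever all degrees are at least three, $\Phi$ is divisible by $\alpha^3(1-\alpha)^2$. The criterion therefore also holds for $\Lambda=P=(1-\zeta)x^3+\zeta x^4$ with small $\zeta>0$.

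This example shows why the moments had to be restricted. With probability at least $e^{-Cr}$, where $C$ does not depend on $q$, a set of about $4\zeta r/3$ variables of degree three meets only the equations of degree four. There are about $\zeta r$ such equations, so
\[
\EE|K|\ge e^{-Cr}q^{\zeta r/3-o(r)}.
\]
For large fixed $q$ this grows exponentially in $r$. Yet for $t=0$ the kernel is trivial with probability tending to \eqref{eq:conj}.

\section{Concluding remarks}
In the layered ensemble without a bottleneck, a random code of bounded degree decodes at full rate with the same limiting probability as a uniformly random matrix. The field size needed for a given success probability then depends on the number of sinks but not on the size of the network, in contrast to \eqref{eq:ho}. Additional sink edges can replace a larger field. For any fixed $q\ge3$, the limiting failure probability is at most $d\,q^{-t}/(q-1)$.

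Non-zero coefficients are essential. If they were uniform on all of $\FF_q$, a constant fraction of the messages would be lost in the first layer. Our proofs do not cover $q=2$, end degrees below three, depth growing with $r$, or the boundary case of the cut condition.

\end{document}
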